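# Learning from Snapshots: Minimax Rates for the Unregularized Inverse JKO Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** A population evolves by the Jordan–Kinderlehrer–Otto (JKO) scheme of a Fokker–Planck free energy, and $n$ unpaired samples are drawn from each of $K+1$ consecutive snapshots. We ask how accurately a finite-dimensional potential can be recovered when the transport cost is not regularized. If the unknown initial density is $s$-Hölder in dimension $d$, no estimator improves on the rate
$$n^{-1/2}+n^{-4(s+2K-1)/(d+4s)},$$
even for a single parameter. Descent on a Fenchel–Young loss with debiased gradients attains this rate, without logarithms, when $s\ge16K-14$. For rougher densities we determine the sample complexity at accuracy $\delta$ within a factor $\delta^{-2}$. In particular, the number of snapshots needed for the parametric rate grows linearly with the dimension. For two snapshots, we characterize all pairs $(s,d)$ at which the parametric rate is attainable.

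## 1 Introduction

Many populations can only be measured destructively, so the data are independent samples taken at a few times. A common model links consecutive distributions by a JKO step [10] and fits the energy of that step. Andrade, Peyré and Poon [1] proved that a finite-dimensional potential is then recovered at rate $n^{-1/2}$, provided the transport cost is entropically regularized. Their constants are exponential in the inverse regularization, and they leave the unregularized step open.

Two degenerate versions of this question are benign. Without diffusion, the gap loss is the semi-dual transport objective, which is linear in both snapshots. Without transport, it is a likelihood. In both cases its gradient is estimated by sample means. We show that the original JKO scheme, which has both terms, suffers from a curse of dimensionality that no loss and no fixed number of snapshots can remove.

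The cause is the nonlinearity of the step. Oscillations finer than the spacing between samples move mass at large scales, and this can imitate a change of potential. Each step damps the oscillations, so the last step is the hardest to imitate, while the first snapshot is where they are easiest to detect. Our optimal estimator therefore fits the last step and corrects it using the first snapshot.

### 1.1 Previous works

**Inverse JKO.** Bunne et al. [4] fit the energy by bilevel optimization, and Terpin et al. [21] regress on first-order conditions. Gap losses are used in [1] and by Persiianov et al. [18]. The guarantees in these last two papers concern potential energies alone, and [18] raises the extension to internal energies such as entropy. We take the Fenchel–Young formulation from [1], together with the separation of curvature from sampling error.

**Statistical optimal transport.** Minimax rates for transport maps are studied in [9, 16], and for velocity fields observed through snapshots in [15, 22]. Those targets are functions. Ours is finite-dimensional, and the difficulty comes from the unknown initial law. Limit theorems for empirical potentials and their functionals appear in [8, 13], and lower bounds for transport costs in [17]. Our lower bounds face an extra constraint: all the sampled laws must satisfy a nonlinear recursion exactly.

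**Estimation of functionals.** Elbows in the rates for quadratic functionals go back to Bickel and Ritov [2] and Birgé and Massart [3]. Our debiasing step adapts the truncated higher-order expansions of [11, 19], with one subsample per argument as in [12]. Lower bounds by moment matching are classical [14]. Passing to Lagrangian coordinates to avoid a loss of derivatives is an idea of Ebin and Marsden [6].

### 1.2 Contributions

- **Minimax rates.** Section 2 states the rates for any number of snapshots (Theorem 1) and the exact parametric threshold for two snapshots (Theorem 2).
- **The forward map.** Section 3 gives the curvature of the unregularized loss and bounds the derivatives of iterated JKO steps at all orders.
- **Estimators.** Section 4 reduces recovery to estimating a gradient and constructs three gradient estimators.
- **Lower bounds.** Section 5 builds random exact JKO trajectories that have different potentials but nearly the same sampling law.

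## 2 The inverse JKO problem with diffusion

This section describes the experiment and states the results. We work on the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ and identify measures with their densities. The step size $\tau>0$ and the diffusivity $\beta>0$ are known, and $\lambda=\beta\tau$.

**Parametrization.** Let $\phi=(\phi_1,\dots,\phi_S)$ be smooth, with $1,\phi_1,\dots,\phi_S$ linearly independent. Put $V_\theta=\theta\cdot\phi$, where $\theta$ lies in a closed ball $\Theta$ of positive radius centered at $0$. One step of the scheme is
$$
\mathsf P_\theta\nu=\operatorname*{argmin}_{\mu}\{\langle V_\theta,\mu\rangle+\Omega_\nu(\mu)\},\qquad \Omega_\nu(\mu)=\beta\int\mu\log\mu+\frac1{2\tau}W_2^2(\mu,\nu),
$$
where $\mu$ ranges over probability measures.

**Observations.** Let $\mathcal H(s,M)$ be the set of probability densities $\rho$ with $\|\rho\|_{C^s}\le M$ and $\rho\ge1/M$, where $s>0$ and $M\ge2$. The unknowns are $\theta^\star\in\Theta$ and $\nu_0\in\mathcal H(s,M)$. We set $\nu_j=\mathsf P_{\theta^\star}\nu_{j-1}$ for $1\le j\le K$ and observe $n$ samples from each of $\nu_0,\dots,\nu_K$, all independent. Empirical measures are written $\hat\nu_j$.

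The minimax error $\mathcal E_n$ is the infimum of those $\delta$ for which some estimator satisfies
$$
\sup_{\theta^\star,\nu_0}\mathbb P(|\hat\theta-\theta^\star|>\delta)\le1/4 .
$$
Constants may depend on $d,s,M,K,\beta,\tau,\phi,\Theta$, and $n$ is taken large.

### 2.1 Main results

**Theorem 1 (Minimax rate).** *Let $d,K\ge1$ and $s>0$, and set*
$$\gamma=\frac{4(s+2K-1)}{d+4s}.$$

*(i) We have $\mathcal E_n\gtrsim n^{-1/2}+n^{-\gamma}$.*

*(ii) If $s\ge16K-14$, then $\mathcal E_n\asymp n^{-1/2}+n^{-\gamma}$.*

*(iii) For every non-integer $s>0$,*
$$\mathcal E_n\lesssim n^{-1/2}+n^{-4(s+2K-1)/(d+4s+8K)}.$$

In the range of (ii), the rate is parametric exactly when $d\le4s+16K-8$, so each extra snapshot is worth sixteen dimensions. In the setting of (iii), the parametric rate requires $K\ge\frac12+\frac{d-4s}{16}$ and holds once $K\ge1+\frac{d-4s}8$.

The reciprocals of the exponents in (i) and (iii) differ by $2K/(s+2K-1)<2$. This determines the sample complexity at accuracy $\delta$ within a factor $\delta^{-2}$. For integer $s$ the same conclusion follows by applying (iii) with a slightly smaller smoothness.

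Some restriction in (ii) is necessary, because rough snapshots create obstructions of higher order.

**Theorem 2 (Parametric threshold for two snapshots).** *Let $K=1$ and $s>0$. Then $\mathcal E_n\asymp n^{-1/2}$ if and only if*
$$
d\le\min_{k\ge2}\Big(\frac{4k}{k-1}+2ks\Big), \tag{1}
$$
*where $k$ ranges over integers. Otherwise $\mathcal E_n\gtrsim n^{-1/2+c}$ for some $c>0$.*

The least smoothness allowed by (1) is as follows.

| $d$ | $\le4$ | 5 | 6 | 7 | 8 | 9 | 10 | 11 | $\ge12$ |
|---|---|---|---|---|---|---|---|---|---|
| $s$ | any | 1/36 | 1/10 | 5/24 | 1/3 | 1/2 | 2/3 | 5/6 | $d/4-2$ |

## 3 The gap loss and its forward map

This section collects the deterministic estimates. They all come from an elliptic equation satisfied by one step.

### 3.1 The optimality equation

We use two known facts, stated for the cost $\frac12\operatorname{dist}^2$.

- **(F1)** A density $\mu$ equals $\mathsf P_\theta\nu$ if and only if $-\tau V_\theta-\lambda\log\mu$ is a Kantorovich potential from $\mu$ to $\nu$. See [20, §8.3], whose argument is unchanged on the torus. Sufficiency follows from convexity.
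- **(F2)** Kantorovich potentials are the periodic functions $f$ such that $|x|^2/2-f$ is convex and $\mathrm{id}-\nabla f$ pushes $\mu$ to $\nu$. They are $\sqrt d/2$-Lipschitz. If $\mu,\nu\in\mathcal H(r,M)$ with $r$ non-integer, then $\|\nabla f\|_{C^{r+1}}\le C(d,r,M)$. See [5] and [16, §2.2].

In particular, the scheme can be run backward explicitly. For a smooth positive density $\mu$,
$$
Y=\mathrm{id}+\tau\nabla V_\theta+\lambda\nabla\log\mu,\quad \nabla Y\succ0\qquad\Longrightarrow\qquad\mu=\mathsf P_\theta(Y_\#\mu). \tag{2}
$$

**Lemma 3 (Regularity and linearization).** *Let $r>0$ be non-integer. The following hold uniformly over $\theta\in\Theta$ and $\nu\in\mathcal H(r,M)$, with $\mu=\mathsf P_\theta\nu$.*

*(a) We have $\mu\in\mathcal H(r+2,C)$ and $\mu=T_\#\nu$, where $T=\mathrm{id}+\nabla v$, $\|v\|_{C^{r+2}}\le C$ and $A=\nabla T\succeq I/C$. Moreover,*
$$
\log\nu=\log\det(I+\nabla^2v)-\beta^{-1}V_\theta\circ T-\lambda^{-1}\big(v+\tfrac12|\nabla v|^2\big). \tag{3}
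$$

*(b) Let $L$ be the linearization of the right side of (3) in $v$. Then $R=(-\lambda L)^{-1}$ is self-adjoint on $L^2(\nu)$. It is bounded from $C^r$ to $C^{r+2}$, from $L^p$ to $W^{2,p}$ for $2\le p<\infty$, and from $H^a$ to $H^{a+2}$ for integers $0\le a<r$. The solution $v\in C^{r+2}$ depends smoothly on $\theta$ and $\nu\in C^r$, with bounded derivatives.*

*(c) For a test function $\zeta$ and a mean-zero perturbation $f$ of $\nu$,*
$$
D\mathsf P_\theta\,f=\mu\cdot R(f/\nu)\circ T^{-1},\qquad (D\mathsf P_\theta)^*\zeta=R(\zeta\circ T). \tag{4}
$$
*Writing $w=w(\theta,\nu)=R(\phi\circ T)$, we also have*
$$
-\partial_{\theta_b}\langle\zeta,\mu\rangle=\tau\int(\nabla\zeta\circ T)\cdot\nabla w_b\,d\nu=\beta^{-1}\big\langle\zeta\circ T,(1-R)(\phi_b\circ T)\big\rangle_{L^2(\nu)}. \tag{5}
$$

*Proof.* (a) By (F1) and (F2), $\log\mu$ is uniformly Lipschitz and hence bounded. Each application of (F2) gains two derivatives for the potential, and therefore for $\mu$, until $C^{r+2}$ is reached. Let $-v$ be the conjugate potential, so that
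$$(-\tau V_\theta-\lambda\log\mu)\circ T=v+\tfrac12|\nabla v|^2.$$
The Jacobian equation $\nu=(\mu\circ T)\det A$ gives (3) and the lower bound on $A$.

(b) Differentiating (3) gives
$$
Lu=A^{-1}:\nabla^2u-\big(\beta^{-1}\nabla V_\theta\circ T+\lambda^{-1}\nabla v\big)\cdot\nabla u-\frac u\lambda=\frac1\nu\operatorname{div}(\nu A^{-1}\nabla u)-\frac u\lambda .
$$
The second form holds weakly. Indeed, $\nu A^{-1}=(\mu\circ T)\operatorname{cof}A$, the cofactor matrix is divergence free, and $\lambda(\nabla\log\mu)\circ T=-\nabla v-\tau\nabla V_\theta\circ T$.

Thus $R$ is a symmetric Markov operator, and so a contraction on each $L^p(\nu)$. Its mapping properties are the Schauder and Calderón–Zygmund estimates [7, Chapters 6 and 9]. By (F1) and (F2), every solution of (3) with $A\succ0$ describes the JKO step. Smooth dependence then follows from the implicit function theorem.

(c) Equation (3) gives $\dot v=-\lambda R(f/\nu)$ in the direction $f$, and $\partial_\theta v=-\tau w$. For any $u$, integration by parts yields
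$$
\int(\nabla\zeta\circ T)\cdot\nabla u\,d\nu=-\int(\zeta\circ T)(Lu+u/\lambda)\,d\nu .
$$
Differentiate $\langle\zeta,\mu\rangle=\int\zeta\circ T\,d\nu$ and use this identity with $u=\dot v$ and $u=w_b$. ∎

Differentiating $\lambda Lw+\phi\circ T=0$ also gives
$$
D_\nu w\,f=R\,\mathcal B\,R(f/\nu), \tag{6}
$$
where $\mathcal B$ is a second-order differential operator. Its coefficients are smooth functions of the position and of the first two derivatives of $v$ and $w$. Consequently $\mathsf P_\theta\nu\in L^2$ and $w\in H^2$ are Lipschitz in $(\theta,\nu)$, for the $L^2$ distance on $\mathcal H(r,M)$.

### 3.2 Curvature

We use the population Fenchel–Young loss of the last step,
$$
\mathcal J(\theta)=\langle V_\theta,\nu_K\rangle-\min_\mu\{\langle V_\theta,\mu\rangle+\Omega_{\nu_{K-1}}(\mu)\}.
$$
With $\Gamma_\theta(\nu)=\langle\phi,\mathsf P_\theta\nu\rangle$, its gradient is
$$\nabla\mathcal J(\theta)=\langle\phi,\nu_K\rangle-\Gamma_\theta(\nu_{K-1}),$$
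which vanishes at $\theta^\star$.

**Proposition 4 (Curvature).** *There are constants $0<\alpha\le\alpha'$ such that $\alpha I\preceq\nabla^2\mathcal J\preceq\alpha'I$ on $\Theta$. Moreover, $\nabla^2\mathcal J$ is uniformly Lipschitz.*

*Proof.* The Hessian is (5) with $\zeta=\phi$. By the Poincaré inequality, $1-R\succeq c$ on mean-zero functions in $L^2(\nu)$, and $1-R$ annihilates constants. Hence $\nabla^2\mathcal J\succeq c\beta^{-1}\operatorname{Cov}_\mu(\phi)$. This is uniformly positive definite because $\mu$ is bounded below. The other bounds follow from Lemma 3(b). ∎

### 3.3 Forward derivatives

The next estimate controls every derivative of the iterated step, assuming only Hölder regularity of the initial density. It is proved in Appendix A.

**Proposition 5 (Multilinear bounds).** *Fix $k_0\ge2$ and $1\le j\le K$, and let $\|\zeta\|_{C^{k_0}}\le1$. Put $\Phi(\rho)=\langle\zeta,\mathsf P_\theta^j\rho\rangle$. Uniformly over $\theta\in\Theta$ and smooth $\rho\in\mathcal H(s,M)$, for smooth mean-zero $f_i$ and $1\le k\le k_0$,*
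$$
|D^k\Phi(\rho)[f_1,\dots,f_k]|\lesssim\|f_1\|_{H^{-2}}\prod_{i=2}^k\|f_i\|_{L^{2k-2}} .
$$

## 4 Stability

We first isolate two general tools. Three applications then give all the upper bounds.

### 4.1 From gradient estimation to recovery

The first tool needs control of the gradient at only one parameter at a time.

**Proposition 6 (Recovery principle).** *Let $a,r_0>0$. Suppose that, from any large enough number $n$ of samples per snapshot, one can compute $\hat g_n(\theta)$ with*
$$
\mathbb E|\hat g_n(\theta)-\nabla\mathcal J(\theta)|\le Cn^{-a}+\frac\alpha2|\theta-\theta^\star| \tag{7}
$$
*whenever $\theta\in\Theta$ and $|\theta-\theta^\star|\le r_0$. Suppose also that some estimator $\bar\theta\in\Theta$ is within $r_0/2$ of $\theta^\star$ with probability at least $7/8$. If both properties are uniform over the model, then $\mathcal E_n\lesssim n^{-a}$.*

*Proof.* Compute $\bar\theta$ from half the data and condition on its success. Starting from $\bar\theta$, replace $\theta$ by the projection of $\theta-\hat g(\theta)/\alpha'$ onto $\Theta\cap\bar B(\bar\theta,r_0/2)$, using a fresh batch at each iteration.

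Set $\kappa=1-\alpha/(2\alpha')$. By Proposition 4, a batch of size $n'$ turns an expected error $e$ into at most $\kappa e+C(n')^{-a}$. Choose $b>1$ with $\kappa b^a<1$. Run $I=\lceil a\log n/\log(1/\kappa)\rceil$ iterations, giving the $i$th batch from the end the size $\lfloor cnb^{-i}\rfloor$.

For small $c$ these batches fit in the remaining data, and the smallest size tends to infinity. The final expected error is
$$\lesssim\kappa^I+n^{-a}\sum_i(\kappa b^a)^i\lesssim n^{-a}.$$
Markov's inequality concludes. ∎

The second tool estimates a nonlinear functional of a density. It is proved in Appendix B, and applies coordinatewise to vector-valued functionals.

**Proposition 7 (Debiasing).** *Observe $n$ samples from $\rho\in\mathcal H(\sigma,M)$, and fix $2\le q<\infty$ and $k_0\ge2$. There is a smooth pilot estimator $\tilde\rho\in\mathcal H(\sigma,M)$ with $\mathbb E\|\tilde\rho-\rho\|_{L^q}\lesssim n^{-\sigma/(2\sigma+d)}$ and the following property.*

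*Let $\Phi$ be a known functional, possibly depending on $\tilde\rho$. Assume that it is continuous on $\mathcal H(\sigma,M)$ under uniform convergence and of class $C^{k_0}$ along smooth families of positive densities. Assume also that*
$$
\begin{aligned}
|D\Phi(\tilde\rho)[f]|&\lesssim\|f\|_{L^2},\\
|D^k\Phi(\tilde\rho)[f_1,\dots,f_k]|&\lesssim\|f_1\|_{H^{-m_k}}\prod_{i\ge2}\|f_i\|_{W^{r,q}}&&(2\le k<k_0),\\
|D^{k_0}\Phi(\rho')[f,\dots,f]|&\lesssim\|f\|_{W^{r,q}}^{k_0}&&(\rho'\in\mathcal H(\sigma,M)\text{ smooth}).
\end{aligned}
$$
*Here either $r=0$ and all $m_k>0$, or $r=1$, all $m_k=-1$ and $\sigma\ge2$. Then some estimator $\hat\Phi$ satisfies*
$$
\mathbb E|\hat\Phi-\Phi(\rho)|\lesssim n^{-1/2}+n^{-\frac{k_0(\sigma-r)}{2\sigma+d}}+\sum_{k=2}^{k_0-1}n^{-a_k},\qquad a_k=\frac{k\,(m_k+k\sigma-(k-1)r)}{(k-1)d+2k\sigma}.
$$

### 4.2 Application 1: Debiasing with the previous snapshot

The direct approach estimates $\Gamma_\theta(\nu_{K-1})$ from samples of $\nu_{K-1}$. It also supplies the preliminary estimator for the other two applications.

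*Proof of sufficiency in Theorem 2, and of the upper bound in Theorem 1(ii) for $K=1$.* By Lemma 3, $\nu_{K-1}\in\mathcal H(s,C)$. Proposition 5 lets us apply Proposition 7 to $\Phi=\Gamma_\theta$, with $\sigma=s$, $r=0$, $m_k=2$ and $k_0$ large. The exponents $a_k$ are then
$$
\gamma_k=\frac{k(2+ks)}{(k-1)d+2ks}. \tag{8}
$$
Thus $\hat g_n=\langle\phi,\hat\nu_K\rangle-\hat\Phi$ satisfies (7) on all of $\Theta$. Take $\bar\theta=0$ and $r_0=\operatorname{diam}\Theta$ in Proposition 6. For every $K$ and $s$ we obtain a uniformly consistent estimator, and
$$
\mathcal E_n\lesssim n^{-1/2}+\max_{k\ge2}n^{-\gamma_k}. \tag{9}
$$
The inequality $\gamma_k\ge1/2$ is equivalent to $d\le4k/(k-1)+2ks$. This proves the upper bound in Theorem 2.

Now let $s\ge16K-14$ and $k\ge3$. We have $k(2+ks)/(k-1)\ge3+9s/2$. For $k=3$ this is an equality, and for $k\ge4$ the left side is at least $2+16s/3$, which suffices because $s\ge2$. Hence
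$$
\gamma_k\ge\frac{3+9s/2}{d+4s}\ge\gamma\qquad(k\ge3). \tag{10}
$$
When $K=1$ we also have $\gamma_2=\gamma$, so (9) is the required bound. ∎

### 4.3 Application 2: Debiasing with the first snapshot

For $K\ge2$, we estimate only the linear part of $\Gamma_\theta$ from $\nu_{K-1}$. The remainder is estimated from $\nu_0$.

*Proof of the upper bound in Theorem 1(ii) for $K\ge2$.* Let $\tilde\rho$ be the pilot for $\nu_0$, and define
$$
\tilde\nu=\mathsf P_\theta^{K-1}\tilde\rho,\qquad\tilde w=w(\theta,\tilde\nu),\qquad Q(\nu)=\Gamma_\theta(\nu)-\langle\tilde w,\nu\rangle,\qquad\Phi=Q\circ\mathsf P_\theta^{K-1}.
$$
Since $s\ge18$, the function $\tilde w$ is bounded in $C^5$. Proposition 5 therefore gives the hypotheses of Proposition 7 with $\sigma=s$, $k_0=5$, $r=0$ and $m_k=2$.

The second derivative is much better. By (4), $DQ(\tilde\nu)=0$. Writing $\mathsf D=D(\mathsf P_\theta^{K-1})(\tilde\rho)$, the chain rule gives
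$$
D^2\Phi(\tilde\rho)[f_1,f_2]=\langle f_1,\mathsf D^*(D_\nu w)\mathsf Df_2\rangle .
$$
This operator is a product of $2K-1$ factors of the forms (4) and (6). Because $s\ge4K$, Lemma 3 shows that each factor maps $H^a$ to $H^{a+2}$ for integers $0\le a\le4K-4$. The product thus maps $L^2$ to $H^{4K-2}$.

We may therefore take $m_2=4K-2$, which gives $a_2=\gamma$. Using (10) and $5s\ge4(s+2K-1)$, we obtain
$$\mathbb E|\hat\Phi-\Phi(\nu_0)|\lesssim n^{-1/2}+n^{-\gamma}.$$

Set
$$\hat g_n=\langle\phi,\hat\nu_K\rangle-\langle\tilde w,\hat\nu_{K-1}\rangle-\hat\Phi .$$
Up to an expected error of the same order, $\hat g_n-\nabla\mathcal J(\theta)$ equals $Q(\nu_{K-1})-Q(\mathsf P_\theta^{K-1}\nu_0)$. The derivative of $Q$ vanishes at $\tilde\nu$ and is Lipschitz in $L^2$. By the Lipschitz bounds following (6), this difference is at most
$$
C\big(\|\tilde\rho-\nu_0\|_{L^2}+|\theta-\theta^\star|\big)\,|\theta-\theta^\star| .
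$$
Hence (7) holds with $a=\min(1/2,\gamma)$, for small $r_0$ and large $n$. Proposition 6 applies, with $\bar\theta$ from Section 4.2. ∎

### 4.4 Application 3: Debiasing with the last snapshot

For rough initial densities we use the backward map (2), which involves only the smoothest snapshot.

*Proof of Theorem 1(iii).* Compute a pilot $\tilde\nu$ for $\nu_{K-1}$ from half of its sample, and form $\hat\nu_{K-1}$ from the other half. Let $\zeta$ be the mollification of $w(\theta,\tilde\nu)$ at a fixed scale $\eta$. Then $\zeta$ is bounded in $C^2$ independently of $\eta$, and bounded in every $C^k$ for fixed $\eta$. Define
$$
\Phi(\mu)=\int\zeta\big(x+\tau\nabla V_\theta(x)+\lambda\nabla\log\mu(x)\big)\,\mu(x)\,dx .
$$

Let $T$ be the true map from $\nu_{K-1}$ to $\nu_K$. By (F1), its inverse is $\mathrm{id}+\tau\nabla V_{\theta^\star}+\lambda\nabla\log\nu_K$. Substituting $x=T(y)$ gives, for each component $b$,
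$$
\Phi_b(\nu_K)-\langle\zeta_b,\nu_{K-1}\rangle=\tau\int\nabla\zeta_b\cdot(\nabla V_{\theta-\theta^\star}\circ T)\,d\nu_{K-1}+O(|\theta-\theta^\star|^2).
$$
If $\zeta$ were $w(\theta^\star,\nu_{K-1})$, then by (5) the integral term would be $\nabla^2\mathcal J(\theta^\star)(\theta-\theta^\star)$. Since $w$ is Lipschitz in $(\theta,\nu)$, it follows that
$$
|\Phi(\nu_K)-\langle\zeta,\nu_{K-1}\rangle-\nabla\mathcal J(\theta)|\le C\big(\eta+\|\tilde\nu-\nu_{K-1}\|_{L^2}+|\theta-\theta^\star|\big)|\theta-\theta^\star|,
$$
with $C$ independent of $\eta$. Fix $\eta$ and $r_0$ small.

By Lemma 3, $\nu_K\in\mathcal H(\sigma,C)$ with $\sigma=s+2K$. The integrand of $\Phi$ is a smooth function of $(x,\mu,\nabla\mu)$. Hölder's inequality gives the higher derivative bounds of Proposition 7, with $r=1$, $m_k=-1$ and $k_0=4$. The first derivative is bounded on $L^2$ after an integration by parts, since $\sigma>2$.

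The exponents $a_3=9(\sigma-1)/(2d+6\sigma)$ and $4(\sigma-1)/(2\sigma+d)$ both exceed
$$a_2=\frac{4(\sigma-1)}{d+4\sigma}=\frac{4(s+2K-1)}{d+4s+8K}.$$
Thus $\hat g_n=\hat\Phi-\langle\zeta,\hat\nu_{K-1}\rangle$ satisfies (7) with $a=\min(1/2,a_2)$, and Proposition 6 concludes. ∎

## 5 Lower bounds

We compare the potentials $V=0$ and $V=\delta\phi_1$, with a prior on $\nu_0$ under each. If the two laws of the data are at total variation distance less than $1/2$, then $\mathcal E_n\ge\delta/2$.

The stationary trajectories $\nu_j\propto e^{-V/\beta}$ have divergence $O(n\delta^2)$, which already gives $\mathcal E_n\gtrsim n^{-1/2}$. The other bounds need oscillating trajectories.

### 5.1 A modular construction

We perturb the last snapshot by random bumps of width $h$ and obtain the earlier snapshots from (2). Throughout, $h$ is a negative power of $n$, $\delta\to0$, and $t=c_0h^s$ for a small constant $c_0$.

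**Centers and marks.** Take a Poisson process of intensity $h^{-d}$ and delete every point that has another point within distance $3h$. The remaining centers form Matérn's hard-core process, of intensity $\varrho h^{-d}$ for a constant $\varrho>0$.

Each center receives an independent mark from a finite set $\mathcal A$. A mark consists of a shape and an amplitude $u=O(t)$. A shape is a function $E_K(y;u,h)$ that is smooth near $u=h=0$, supported in $|y|\le1/2$, and zero when $u=0$.

**Trajectories.** We construct unnormalized densities that equal $e^{-V/\beta}$ away from the centers. Near a center $z$ they have the form
$$
\nu_j(z+hy)=\exp\big(-V(z+hy)/\beta+h^{2j}E_j(y)\big).
$$
The mark prescribes $E_K$. In the variable $y$, the backward map (2) is $Y_j=\mathrm{id}+\lambda h^{2j-2}\nabla E_j$, and the Jacobian equation reads
$$
E_{j-1}\circ Y_j=h^2E_j-h^{2-2j}\log\det\nabla Y_j+\frac{V(z+hY_j)-V(z+hy)}{\beta h^{2j-2}} . \tag{11}
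$$
The singularities at $h=0$ are removable. By downward induction, each $E_j$ is smooth in $(y,u,h,\delta,z)$, supported in $|y|\le1/2$, and zero at $u=0$. In particular $\nabla Y_j\succ0$ for small $u$.

All the $\nu_j$ have the same mass, so after normalization they form an exact JKO trajectory. For large $n$ they take values in $[1/2,2]$, and $\|\nu_0-1\|_{C^s}\lesssim c_0+\delta$. Thus the normalized $\nu_0$ belongs to $\mathcal H(s,M)$ when $c_0$ is small.

**The two priors.** Under $\mathbb P_1$, take $V=\delta\phi_1$ and uniform marks. Under $\mathbb P_0$, take $V=0$ and give the mark at $z$ the law
$$\operatorname{Unif}(\mathcal A)+\sum_l\omega_l(z)\,\Xi_l .$$
The $\Xi_l$ are signed measures on $\mathcal A$ with zero mass and bounded variation. This is a probability law when $\max_l\|\omega_l\|_\infty$ is small.

Let $G_j=e^{h^{2j}E_j}-1$, evaluated at $\delta=0$. It depends on the mark but not on $z$. We write $\Xi_lF$ for the integral against $\Xi_l$ of a function $F$ of the mark.

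**Matching the means.** Campbell's formula gives
$$
\mathbb E_1\nu_j(x)=e^{-V(x)/\beta}\Big(1+\frac\varrho{|\mathcal A|}\sum_{\mathcal A}\int\big(e^{h^{2j}E_j(y;u,h,\delta,x-hy)}-1\big)dy\Big)=\bar m+\delta F_j(x).
$$
Here $\bar m$ is the constant value at $\delta=0$, and $F_j$ is bounded in every $C^r$. By conservation of mass, $\bar m$, $\int F_j$ and $\int G_j$ do not depend on $j$. Similarly,
$$
\mathbb E_0\nu_j(x)=\bar m+\varrho\sum_l\int\omega_l(x-hy)\,\Xi_lG_j(y)\,dy .
$$

For $\xi\in2\pi\mathbb Z^d$, write $\widehat G_j=\int e^{-ih\xi\cdot y}G_j(y)\,dy$. We choose real trigonometric polynomials $\omega_l$, with frequencies $|\xi|\le h^{-1/2}$, whose Fourier coefficients solve
$$
\varrho\sum_l\widehat\omega_l(\xi)\,\Xi_l\widehat G_j=\delta\widehat F_j(\xi)\qquad(0\le j\le K,\ |\xi|\le h^{-1/2}). \tag{12}
$$
At $\xi=0$ these equations coincide. Below, all $o(1)$ terms are uniform over these frequencies.

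The following identity relates consecutive equations. Put $b_j=\lambda h^{2j-1}\xi\cdot\nabla E_j$. Since $Y_j$ pushes $1+G_j$ to $1+G_{j-1}$, an integration by parts gives
$$
\begin{aligned}
\mathcal D_j:=\widehat G_{j-1}-(1+\lambda|\xi|^2)\widehat G_j&=\int e^{-ih\xi\cdot y}\big(e^{-ib_j}-1+ib_j\big)(1+G_j)\,dy\\
&=-\frac{\lambda^2}2h^{4j-2}(1+o(1))\int(\xi\cdot\nabla E_j)^2dy .
\end{aligned} \tag{13}
$$
So the mean obeys an implicit heat equation, forced by the energy of the oscillations.

**Proposition 8 (Indistinguishability).** *Assume (12) and $p=nh^d\to0$. Suppose that numbers $\epsilon_r\ge\delta$ satisfy*
$$
\sum_l\|\omega_l\|_\infty\,\Big|\Xi_l\prod_{i=1}^{r'}(1+G_{j_i}(y_i))\Big|\le C^r\epsilon_r
$$
*for all $r'\le r$ and all $j_i,y_i$. Then, for a constant $C'$, the total variation distance between the two laws of the data is at most*
$$
o(1)+\Big(n\sum_{r\ge2}(C')^rp^{r-1}\epsilon_r^2\Big)^{1/2}.
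$$

*Proof.* Let $\Delta_r$ be the largest difference, between the two priors, of the expectation of a product of at most $r$ values $\nu_{j_i}(x_i)$. By (12) and the rapid decay of $\widehat F_j$, the quantity $\Delta_1$ is smaller than every power of $h$.

Switching off the potential changes each $\nu_j$ by $O(\delta)$. Given the centers, a product of $r$ values involves at most $r$ marks, whose laws can be changed one at a time. Hence $\Delta_r\le C^r\epsilon_r$ after enlarging $C$.

Generate the data by rejection sampling. For each $j$, draw $16n$ uniform points and accept a point $x$ with probability $\nu_j(x)/4\in[1/8,1/2]$. Except with probability $o(1)$, this yields $n$ samples from each normalized snapshot. It therefore suffices to compare the experiments that reveal all points and all acceptance decisions.

Join two points, from any snapshots, when they are within distance $8h$. The values $\nu_j(x)$ depend only on the marked Poisson process within distance $4h$ of $x$. Given the points, decisions in different connected components are thus independent under both priors.

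In a component of size $r$, each decision pattern has probability at least $8^{-r}$, and its two probabilities differ by at most $2^r\Delta_r$. Bounding the Kullback–Leibler divergence by $\chi^2$, this component contributes at most $64^r\Delta_r^2$. Counting spanning trees, the expected number of such components is at most
$$
\binom{16(K+1)n}{r}r^{r-2}(Ch^d)^{r-1}\le (C'')^r\,np^{r-1}.
$$
Sum over $r$ and apply Pinsker's inequality. ∎

### 5.2 Application 1: Any number of snapshots

We use $K$ bump widths, which lets us control the $K$ forcing terms in (13) separately.

*Proof of Theorem 1(i).* We may assume $\gamma<1/2$, so that $d>4s$. Fix a smooth radial function $\psi$, supported in $|y|\le1/2$, with $\int\psi=1$. Put $\psi_l(y)=\psi(ly)$. For $1\le l\le K$, define shape $l$ by
$$G_K=h^{2K}u\,\psi_l .$$
Write $[l,u]$ for the unit mass at shape $l$ and amplitude $u$, and set
$$
\Xi_0=[1,h^{2K-2}t^2]-[1,0],\qquad\Xi_l=[l,t]+[l,-t]-2[l,0].
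$$
Let $\mathcal A$ consist of the marks appearing here. Because $G_K$ is linear in $u$,
$$
\Xi_0\widehat G_K=h^{4K-2}t^2(1+o(1)),\qquad\Xi_l\widehat G_K=0\quad(l\ge1).
$$
The equation $j=K$ in (12) therefore determines $\widehat\omega_0$. At $\xi=0$ we set the other coefficients to zero.

For $\xi\ne0$, replace the remaining equations by the combinations in (13). Linearizing (11) gives, in $C^1$,
$$E_j=u(-\lambda\Delta)^{K-j}\psi_l+O\big(|u|(|u|+h)\big).$$
By radial symmetry there are constants $C_j>0$ such that, for $1\le j,l\le K$,
$$
\frac{\Xi_l\mathcal D_j}{h^{4j-2}t^2|\xi|^2}=-C_j\,l^{4(K-j)+2-d}+o(1),\qquad\frac{\Xi_0\mathcal D_j}{h^{4j-2}t^2|\xi|^2}=o(1).
$$
Up to scaling its rows and columns, the limiting matrix is a Vandermonde matrix with nodes $l^4$. Hence (12) is solvable, with
$$
|\widehat\omega_l(\xi)|\lesssim\frac\delta{h^{4K-2}t^2}\max_j|\widehat F_j(\xi)| .
$$
The solution is conjugate symmetric, so the $\omega_l$ are real.

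Choose $\delta=c_1h^{4K-2}t^2$. Summing over $\xi$ gives $\|\omega_l\|_\infty\lesssim c_1$. Each $\Xi_l$ is either a second difference with step $t$ or a first difference with step at most $t^2$. We can therefore take $\epsilon_r=c_1t^2$.

Finally let $h=n^{-2/(d+4s)}$. Then $p\to0$ and $npt^4\lesssim1$. Proposition 8 bounds the total variation distance by $o(1)+O(c_1)$. For small $c_1$ we conclude that
$$\mathcal E_n\gtrsim h^{4K-2+2s}=n^{-\gamma}. \qquad ∎$$

### 5.3 Application 2: Higher-order obstructions for two snapshots

Here we use a bump whose first snapshot is nearly affine in the amplitude, while its mass is not polynomial in it.

*Proof of necessity in Theorem 2.* If (1) fails, choose $k\ge2$ with $\gamma_k<1/2$. Then $d>4$ and $d>2ks$.

*A radial shape.* Let $\chi\ge0$ be smooth, nonzero and supported in $(1/4,1/2)$. Define
$$T_u(y)=y\,(1+u\chi(|y|))^{1/d}.$$
Its Jacobian determinant $1+u(\chi+|y|\chi'/d)$ is affine in $u$. Define a radial shape $E_1$, vanishing for $|y|\ge1/2$, by $T_u^{-1}=\mathrm{id}+\lambda\nabla E_1$. Then
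$$
1+G_0=\det(\nabla T_u)\,e^{h^2E_1\circ T_u},\qquad1+G_1=e^{h^2E_1}. \tag{14}
$$
Each profile is an affine function of $u$ plus $h^2$ times a smooth function.

Put $I(u)=\int E_1\,dy$ and $\bar r=r(1+u\chi(r))^{1/d}$. The radial derivative of $\lambda E_1$ at radius $\bar r$ is $r-\bar r$. Two integrations by parts give
$$
\frac{\lambda I(u)}{|B(0,1)|}=\int_0^1\bar r^{\,d}(\bar r-r)\,d\bar r=\frac1{d+1}\int_0^1r^{d+1}\big((1+u\chi)^{1+1/d}-1\big)dr .
$$
Since $1+1/d$ is not an integer, $I^{(k)}(0)\ne0$.

*Matching the means.* Let $\Xi_1$ be the $k$th difference of the radial shape, on the amplitudes $0,t,\dots,kt$. Let $\Xi_0=[1,t]-[1,0]$, using shape $1$ of Section 5.2. Let $\mathcal A$ consist of these marks. Then
$$
\begin{aligned}
\Xi_1\widehat G_1&=h^2t^k\big(I^{(k)}(0)+o(1)\big),&\Xi_0\widehat G_1&=O(h^2t),\\
\Xi_1(\widehat G_0-\widehat G_1)&=O(h^4t^k|\xi|^2),&\Xi_0(\widehat G_0-\widehat G_1)&=h^2t|\xi|^2(\lambda+o(1)).
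\end{aligned}
$$
The lower left bound holds because $\Xi_1(G_0-G_1)$ is even, has zero integral, and is $O(h^2t^k)$ by (14). The lower right formula follows from (13).

Under $\mathbb P_1$ we have $\nu_1=e^{-V/\beta}e^U$, where $U$ is a stationary field with $|\nabla U|\lesssim h$. The backward map is $\mathrm{id}+\lambda\nabla U$. Since $\mathbb E_1\nabla e^U=0$,
$$
\mathbb E_1\widehat{\nu_0}(\xi)=\widehat{e^{-V/\beta}}(\xi)\;\mathbb E_1\big[e^{-i\lambda\xi\cdot\nabla U(0)}e^{U(0)}\big]=\big(1+O(h^2|\xi|^2)\big)\,\mathbb E_1\widehat{\nu_1}(\xi),
$$
where the hats denote Fourier coefficients. Thus $|\widehat F_0-\widehat F_1|\lesssim h^2|\xi|^2|\widehat F_1|$ for $\xi\ne0$.

In (12), keep the equation $j=1$ and divide the difference of the two equations by $h^2|\xi|^2$. In the unknowns $(h^2t^k\widehat\omega_1,\ t\widehat\omega_0)$, the system has matrix
$$
\varrho\begin{pmatrix}I^{(k)}(0)+o(1)&o(1)\\O(1)&\lambda+o(1)\end{pmatrix}
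$$
and right side $O(\delta|\widehat F_1|)$. At $\xi=0$, take $\widehat\omega_0=0$ and solve the single equation. We obtain
$$\|\omega_1\|_\infty\lesssim\frac\delta{h^2t^k},\qquad\|\omega_0\|_\infty\lesssim\frac\delta t .$$

*Higher moments.* By (14), a product of fewer than $k$ radial profiles is a polynomial in $u$ of degree less than $k$, plus $h^2$ times a smooth function. The polynomial is annihilated by $\Xi_1$. We can therefore take $\epsilon_r=\delta$ for $r<k$, and $\epsilon_r=\delta/h^2$ for $r\ge k$.

Choose $h=n^{-k/((k-1)d+2ks)}$. Then $np^{k-1}h^{2ks}=1$ and $h^{2+ks}=n^{-\gamma_k}$. Since $d>2ks$, the number $p$ is a negative power of $n$. Set
$$\delta=c_1\min\{n^{-\gamma_k},(np)^{-1/2}\}.$$
For small $c_1$ the mark laws are probabilities. Proposition 8 bounds the total variation distance by
$$o(1)+C\big(np\,\delta^2+np^{k-1}\delta^2h^{-4}\big)^{1/2}\le o(1)+O(c_1).$$
Hence $\mathcal E_n\ge\delta/2$, which exceeds $n^{-1/2}$ by a positive power of $n$. ∎

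## 6 Conclusion

With diffusion, the unregularized inverse JKO problem can have a nonparametric rate even when only one scalar is unknown. Smoothness and additional snapshots both reduce the difficulty, and Theorem 1 quantifies the trade. The obstruction belongs to the JKO model at a fixed step size. The continuous Fokker–Planck flow is linear in its initial law, so it has no forcing term like (13).

Our results leave three points open. For $s<16K-14$, the exact nonparametric exponent is not determined in general, and Theorem 2 shows that it can differ from $\gamma$. We have not tracked how the constants depend on $\tau$, $\beta$ or $d$. Finally, the estimators use higher derivatives of a Monge–Ampère solution map, and we make no claim about their computational cost.

## Appendix A. Derivatives of iterated JKO steps

This appendix proves Proposition 5. Differentiating a composition with a transport map would lose spatial derivatives. We avoid this by pulling all quantities back to the initial snapshot.

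Let $v_j,T_j,L_j,R_j$ be the objects of Lemma 3 at step $j$, starting from a smooth $\nu_0=\rho$. Put $X_0=\mathrm{id}$ and $X_j=T_j\circ X_{j-1}$. These maps are uniformly bi-Lipschitz. By Lemma 3, applied at every order of regularity, all these objects are jointly smooth along smooth finite-dimensional families of densities.

**Admissible fields.** Call a field $F=F[\rho]$ *admissible* if it is uniformly bounded and
$$
\|D^kF[f_1,\dots,f_k]\|_{L^p}\le C_p\prod_{i=1}^k\|f_i\|_{L^{kp}}\qquad(1\le k\le k_0,\ 2\le p<\infty),
$$
uniformly over $\theta\in\Theta$ and smooth $\rho\in\mathcal H(s,M)$. The field $\rho$ is admissible. By the chain rule and Hölder's inequality, so is any function of the position and of admissible fields that has $k_0$ bounded derivatives on their range.

**Lemma 9.** *Let $X=X_{j-1}$, and suppose that $X-\mathrm{id}$, $\nabla X$ and $F\circ X$ are admissible. Let $u=u[\rho]$ be jointly smooth, uniformly bounded in $C^2$, and solve*
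$$\mathcal M(x,u,\nabla u,\nabla^2u,F)=0 .$$
*Assume that $\mathcal M$ is smooth near a compact set containing its arguments, and that its linearization in $u$ is $L_j$. Then $U_a=(\nabla^au)\circ X$ is admissible for $a=0,1,2$.*

*Proof.* We argue by induction on $k$. The fields satisfy
$$
\nabla U_0=(\nabla X)^\top U_1,\qquad\nabla U_1=U_2\nabla X,\qquad\mathcal M(X,U_0,U_1,U_2,F\circ X)=0 .
$$
Apply $D^k$ in the directions $f_1,\dots,f_k$, and then compose with $X^{-1}$. With $u_a=(D^kU_a)\circ X^{-1}$ and $L_j=A^{-1}:\nabla^2-b\cdot\nabla-1/\lambda$, we obtain
$$
\nabla u_0=u_1+e_0,\qquad\nabla u_1=u_2+e_1,\qquad A^{-1}:u_2-b\cdot u_1-u_0/\lambda=e_2 .
$$
The errors $e_a$ involve only admissible data and derivatives of the $U_a$ of order less than $k$. By induction, their $L^p$ norms are $O(N)$, where $N=\prod_i\|f_i\|_{L^{kp}}$.

Write $u_1=\nabla\chi+Z$, with $\operatorname{div}Z=0$ and $\int\chi=\int u_0$. Since $u_2$ is symmetric, $\operatorname{curl}u_1$ is controlled by $e_1$. Also $\int Z=\int u_1=-\int e_0$. The $L^p$ Hodge estimate gives $\|Z\|_{W^{1,p}}\lesssim N$.

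Next, $\nabla(u_0-\chi)=Z+e_0$, so $\|u_0-\chi\|_{L^p}\lesssim N$ by the Poincaré inequality. Hence $\|u_a-\nabla^a\chi\|_{L^p}\lesssim N$ for $a=0,1,2$. The third equation gives $\|L_j\chi\|_{L^p}\lesssim N$, and Lemma 3(b) gives $\|\chi\|_{W^{2,p}}\lesssim N$. This closes the induction. ∎

*Proof of Proposition 5.* Suppose that $X_{i-1}-\mathrm{id}$ and $\nabla X_{i-1}$ are admissible. Then so is
$$\nu_{i-1}\circ X_{i-1}=\rho/\det\nabla X_{i-1}.$$
Lemma 9 applies to equation (3) for $v_i$. The identities
$$
X_i=X_{i-1}+\nabla v_i\circ X_{i-1},\qquad\nabla X_i=(I+\nabla^2v_i\circ X_{i-1})\nabla X_{i-1}
$$
show that $X_i-\mathrm{id}$ and $\nabla X_i$ are admissible. By induction this holds for every $i\le K$.

By approximation we may take $\zeta$ smooth. Define $\zeta_j=\zeta$ and $\zeta_{i-1}=R_i(\zeta_i\circ T_i)$. These functions are bounded in $C^2$ by Lemma 3(b), and $\zeta_j\circ X_j$ is admissible. Apply Lemma 9 successively, for $i=j,\dots,1$, to
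$$L_i\zeta_{i-1}+\lambda^{-1}\zeta_i\circ T_i=0 .$$
Here $F$ consists of $\zeta_i\circ T_i$ and the coefficients of $L_i$.

Since $X_0=\mathrm{id}$, the fields $\zeta_0$, $\nabla\zeta_0$ and $\nabla^2\zeta_0$ are admissible. By (4),
$$D^k\Phi(\rho)[f_1,\dots,f_k]=\big\langle D^{k-1}\zeta_0[f_2,\dots,f_k],f_1\big\rangle .$$
Taking $p=2$ in the definition of admissibility proves the claim. ∎

## Appendix B. Higher-order debiasing

This appendix proves Proposition 7. We expand around the pilot, and estimate a frequency block only when its noise is smaller than its possible size.

**The pilot.** Let $j_0$ be the least integer with $2^{j_0}\ge n^{1/(2\sigma+d)}$, so that
$$
2^{-\sigma j}\le(2^{dj}/n)^{1/2}\qquad(j\ge j_0). \tag{15}
$$
Let $(\Pi_j)_{j\ge j_0}$ be a smooth Littlewood–Paley decomposition in which $\Pi_{j_0}$ contains all lower frequencies.

Apply $\Pi_{j_0}$ to the empirical measure of half the sample. By Rosenthal's inequality, its $L^q$ error is $O(2^{-\sigma j_0})$ in every moment. Let $\tilde\rho$ be a smooth element of $\mathcal H(\sigma,M)$ that is nearest to it in $L^q$, up to $1/n$. Then $f=\rho-\tilde\rho$ satisfies
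$$\|\Pi_jf\|_{L^q}\le Z\,2^{-\sigma j}\qquad(j\ge j_0),$$
where $Z\ge1$ has bounded moments of every order. For $j>j_0$ this uses only the two Hölder bounds. We condition on the pilot and absorb powers of $Z$ into the constants.

**Taylor expansion.** Taylor's formula at $\tilde\rho$ extends to $\rho$ by mollification. Its remainder of order $k_0$ is
$$\lesssim\|f\|_{W^{r,q}}^{k_0}\lesssim2^{-k_0(\sigma-r)j_0}.$$
The linear term is $\langle g,\rho-\tilde\rho\rangle$ with $\|g\|_{L^2}\lesssim1$. A sample mean estimates it with error $O(n^{-1/2})$.

It remains to estimate $\Lambda[f,\dots,f]$ for each symmetric form $\Lambda=D^k\Phi(\tilde\rho)$ with $2\le k<k_0$. Write $m=m_k$. For a block $\mathbf j=(j_1\ge\dots\ge j_k)$, put $\Sigma=j_2+\dots+j_k$ and
$$
B_{\mathbf j}=2^{-(m+\sigma)j_1-(\sigma-r)\Sigma},\qquad N_{\mathbf j}=n^{-k/2}\,2^{-mj_1+(r+d/2)\Sigma}.
$$
Call $\mathbf j$ and its permutations *retained* if $N_{\mathbf j}\le B_{\mathbf j}$. The ratio
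$$N_{\mathbf j}/B_{\mathbf j}=n^{-k/2}2^{\sigma j_1+(\sigma+d/2)\Sigma}$$
increases in each index. Thus finitely many blocks are retained, and lowering an index preserves retention. For large $n$, the block $(j_0,\dots,j_0)$ is retained.

Split the unused sample into $k$ parts with empirical measures $\hat\rho^{(i)}$. The estimator is
$$
\sum_{\mathbf j\text{ retained}}\Lambda\big[\Pi_{j_1}(\hat\rho^{(1)}-\tilde\rho),\dots,\Pi_{j_k}(\hat\rho^{(k)}-\tilde\rho)\big].
$$
By symmetry it suffices to consider decreasing blocks. An omitted block has $j_1>j_0$, and contributes $O(B_{\mathbf j})$ to the bias.

**Fluctuations.** Write $\hat\rho^{(i)}-\tilde\rho=f+\eta_i$ and expand a retained block. Consider a term containing at least one $\eta_i$, and let $l$ be the first such index.

For every test function $g$, we have $\mathbb E\langle g,\eta_i\rangle^2\lesssim n^{-1}\|g-\int g\|_{L^2}^2$. The term is linear in each of the independent $\eta_i$ that it contains. To bound its second moment, we may therefore replace them one at a time by $Cn^{-1/2}W_i$. Here the $W_i$ are independent Gaussian white noises with their spatial means removed. They satisfy $\mathbb E\|\Pi_jW_i\|_{W^{r,q}}^2\lesssim2^{(2r+d)j}$.

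Integrating first over $W_l$ gives the squared $L^2$ dual norm in slot $l$. Apply the hypothesis on $\Lambda$ with that slot distinguished, and use (15) in the later slots. The root mean square of the term is at most a constant times
$$
n^{-1/2}2^{-mj_l}\prod_{i<l}2^{-(\sigma-r)j_i}\prod_{i>l}\frac{2^{(r+d/2)j_i}}{\sqrt n}\ \le\ N_{\mathbf j'}\prod_{i<l}2^{-(\sigma-r)(j_i-j_l)},
$$
where $\mathbf j'=(j_l,\dots,j_l,j_{l+1},\dots,j_k)$ is also retained. The sum over $j_1,\dots,j_{l-1}$ is geometric.

There is one exception. If $m>0$ and $j_l=j_0$, the factor $2^{-mj_l}$ is unavailable. Such a term is $O(n^{-1/2}\prod_{i\ne l}2^{-\sigma j_i})$, and these terms sum to $O(n^{-1/2})$. Bias and fluctuations together are therefore
$$\lesssim n^{-1/2}+\sum_{\mathbf j}\min(B_{\mathbf j},N_{\mathbf j}).$$

**Summation.** Put $x=\Sigma/(k-1)$ and $e=j_1-x\ge0$. Both lie in $\mathbb N/(k-1)$, and at most $(1+ke)^k$ decreasing blocks share a given pair $(x,e)$. We have
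$$
B_{\mathbf j}=2^{-(m+\sigma)e-bx},\qquad N_{\mathbf j}=n^{-k/2}2^{-me+ax},
$$
where $b=m+k\sigma-(k-1)r>0$ and $a=(k-1)(r+d/2)-m$. Note that $a+b=k\sigma+(k-1)d/2$.

If $a>0$, the sum over $x$ is geometric on both sides of the point where $B_{\mathbf j}=N_{\mathbf j}$. It is therefore bounded by a constant times
$$
n^{-kb/(2(a+b))}\,2^{-(m+\sigma a/(a+b))e}.
$$
The first factor is $n^{-a_k}$. The coefficient $m+\sigma a/(a+b)$ is positive. This is clear when $m>0$. When $m=-1$ and $r=1$, it follows from $\sigma a=k\sigma+\sigma(k-1)d/2>a+b$. Summing over $e$ gives $O(n^{-a_k})$.

If $a\le0$, then $m>0$. The bound $\min(B,N)\le B^{1/4}N^{3/4}$ gives a convergent sum of size $O(n^{-3k/8})=O(n^{-1/2})$.

Adding the estimators of the Taylor terms, with weights $1/k!$, and averaging over the pilot proves Proposition 7. ∎
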